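# Satisfaction Levels Are Optimal Hints for Constant Regret in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in a communicating Markov decision process (MDP) can have constant regret if it is told a satisfaction level between the best and the second best average reward. We ask whether some other piece of information achieves this more cheaply. When the two average rewards are at least $\Delta$ apart, a level can be chosen among $1/\Delta$ values. We show that every hint that permits regret $o(\log T)$ must take $(1-o(1))/\Delta$ values, already for MDPs with known deterministic transitions, two actions, and $\mathrm{polylog}(1/\Delta)$ states. For any numbers $S$ of states and $A$ of actions, the shortest hint has length of order $\min\{\log(1/\Delta), S\log A\}$. Further, for $A\ge3$ we show that every continuous real-valued hint that permits regret $o(\log T)$ is a satisfaction level, up to a change of scale.

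**Key words:** reinforcement learning, Markov decision process, satisficing, regret, advice

## 1. Introduction

A learner who wants to act optimally can in general never stop exploring, and its regret grows at least logarithmically with time. A satisficing learner may stop once it is doing well enough. Hajiabolhassan and Ortner [9] show that satisficing in MDPs is possible with constant regret, and they note a consequence for optimization: if the satisfaction level separates the optimal policies from all others, then the classic regret is constant as well. Thus a single number, which does not name any action, removes the need for lasting exploration.

Somebody has to supply this number, and whoever knows the MDP well enough to do so could say something else instead. They could send a checksum of the optimal policy, a few digits of its value, or any code tailored to the MDP. In this paper we ask: *is a satisfaction level the most economical thing one can tell a learner?* In a bandit problem with small gap it is not, as it is cheaper to name the best arm. We show that in MDPs of quite moderate size it is.

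After discussing related work and the setting, we collect two tools in Section 2. Section 3 contains the main result: with polylogarithmically many states, no hint needs fewer messages than a level, up to a factor $1-o(1)$. This persists when the learner may choose its questions after seeing data. Section 4 treats MDPs of any size, where the better of naming a level and naming a policy is optimal up to a constant factor in length. In Section 5 we drop the restriction on length and show that levels are the only continuous real-valued hints that work.

### 1.1. Related Work

For bandits, constant regret given a separating value or the optimal mean goes back to Lai and Robbins [10]. Finite-time bounds are given in [3, 6], and for arbitrary levels in [5, 13]. Corollary 1 of [9] extends the result on separating values to MDPs. On the negative side, Theorem 6 of [3] shows that knowing the gap does not suffice.

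For a *given* class of models, regret lower bounds and conditions for constant regret are studied in [2, 8, 12]. The obstruction is a pair of models that cannot be told apart by optimal play in the first, as in [11]. We use it in Lemma 1. Our question concerns the best partition of all MDPs into classes without such a pair, which to our knowledge has not been considered.

Counting bits of advice is common for online algorithms [4]. For bandits, [15] relates bits of information to Bayesian regret, while [1] obtains constant regret from probes available at every step. Neither bounds the length of a one-time hint for constant regret.

Viewing side information as a coloring of a confusion graph is due to Witsenhausen [17]. Our use of Ramsey's theorem follows a familiar pattern, cf. [18], and our multiscale distributions resemble those used for the communication complexity of comparing integers [16].

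### 1.2. Setting and Notation

Let $M=(\mathcal S,\mathcal A,r,p)$ be a communicating MDP with $S$ states, $A\ge2$ actions, and Bernoulli rewards with means $r(s,a)$. Policies are stationary and deterministic, and $\rho^*=\rho^*(M)$ is the optimal average reward. As in [9], the gap $\Delta_g$ is the distance from $\rho^*$ to the largest smaller average reward of a recurrent class of some policy. If there is no such class, we set $\Delta_g=\infty$.

The regret of an algorithm that collects rewards $r_1,r_2,\dots$ from a fixed initial state is $R^T=T\rho^*-\sum_{t\le T}r_t$. By the Bellman equations [14] there is a vector $h$ such that
$$\Gamma(s,a):=\rho^*+h(s)-r(s,a)-p(\cdot|s,a)^\top h\ge0$$
for all $(s,a)$. Summing along the trajectory gives, for every algorithm,
$$\mathbb E[R^T]=\mathbb E\sum_{t\le T}\Gamma(s_t,a_t)+O(1).\tag{1}$$
In particular, the expected regret is bounded from below.

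#### 1.2.1. Hints

**Definition 1.** A *hint* on a class $\mathcal M$ of MDPs is any function $f$ on $\mathcal M$. It is *sufficient* if there are algorithms $\mathfrak A_v$, one for each value $v$, such that on every $M\in\mathcal M$ the expected regret of $\mathfrak A_{f(M)}$ is bounded in $T$. It is *weakly sufficient* if this regret is $o(\log T)$.

The bounds may depend on $M$, and nothing is required to be computable. Let $\mathcal M(S,A,\Delta)$ be the class of MDPs with $\Delta\le\Delta_g<\infty$, and let $K(S,A,\Delta)$ be the smallest number of values of a sufficient hint on it. All our lower bounds on $K$ also hold for weakly sufficient hints.

## 2. Preliminaries

### 2.1. Separating Levels

**Proposition 1.** *There is an algorithm that, given a level $\sigma$ with $\rho^*-\Delta_g<\sigma\le\rho^*$, has bounded expected regret.*

For $\sigma<\rho^*$ this is Corollary 1 of [9]. As the size of the bound plays no role here, the endpoint can be included by treating policies as arms, cf. [6, 10]. Appendix A gives the argument.

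On $\mathcal M(S,A,\Delta)$ one may therefore send the level $\Delta\lfloor\rho^*/\Delta\rfloor$. One may also send an optimal policy. Accordingly,
$$K(S,A,\Delta)\le\min\{\lfloor1/\Delta\rfloor,\;A^S\}.\tag{2}$$

### 2.2. Confusable MDPs

**Definition 2.** We write $M\to M'$ if $\rho^*(M')>\rho^*(M)$ and there is a set $\mathcal D$ of state-action pairs such that

1. $M$ and $M'$ agree outside $\mathcal D$,
2. for each pair in $\mathcal D$, the laws of reward and next state have the same support in $M$ and $M'$,
3. raising the mean rewards of $M$ on $\mathcal D$ by some $\eta>0$ leaves its optimal average reward unchanged.

A hint $f$ is *proper* if $f(M)\ne f(M')$ whenever $M\to M'$.

The following version of the classic change of measure argument is proved in Appendix B.

**Lemma 1.** *If $M\to M'$, then for any initial state no algorithm has expected regret $o(\log T)$ on both. Hence every weakly sufficient hint is proper.*

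## 3. Lower Bound on the Number of Messages

Our main result shows that the first bound in (2) is asymptotically exact.

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $\Delta\le1/4$ and $L=\lceil\log_2(1/\Delta)\rceil$. If $A\ge2$ and $S\ge L^9$, then*
$$\Big(1-\frac{C\log L}{L}\Big)\frac1\Delta\;\le\;K(S,A,\Delta)\;\le\;\frac1\Delta .$$
*The lower bound holds for every proper hint on a finite family of MDPs that share their deterministic transitions and the supports of their rewards.*

The obvious approach would be to exhibit many pairwise confusable MDPs. However, there are never more than $SA$ of these, while $1/\Delta$ may be exponential in $S^{1/9}$. Indeed, let $M_i\to M_j$ for all $i<j$, and let $P_i$ be the set of pairs in an optimal recurrent class of $M_i$. All later MDPs agree with $M_i$ on $P_i$. If $P_j$ were contained in $P_1\cup\dots\cup P_{j-1}$, then $M_{j-1}$ and $M_j$ would agree on $P_j$, contradicting $\rho^*(M_{j-1})<\rho^*(M_j)$. So each $P_j$ contains a new pair.

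Before giving the proof, we note that it does not help to let the learner decide what it wants to know.

**Corollary 1.** *Suppose the learner may ask up to $q$ yes/no questions about $M$, choosing their times and contents from its observations. If its expected regret is $o(\log T)$ on every $M\in\mathcal M(S,A,\Delta)$, then $2^q$ obeys the lower bound of Theorem 1.*

*Proof.* Consider the finite family of Theorem 1, and identify questions with its subsets. A finite history that has positive probability in one member has positive probability in all members consistent with the answers it contains.

Start from the empty history. If some extension of positive probability leads to a next question, fix one such extension, split the family according to the answer, and repeat in both parts. This yields at most $2^q$ parts, each with a history after which almost surely no question is asked.

Since expected regret after any history is bounded from below, the continuation after the history of a part has regret $o(\log T)$ on that part. By Lemma 1 the partition is a proper hint. □

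Thus for small $\Delta$, binary search for a level is optimal up to a single question.

### 3.1. Proof of Theorem 1

We consider MDPs in which a policy makes $k$ independent choices. Its options form a box, and the hint must distinguish the best corner of this box from all others. We show that a fixed message can do so only for a small fraction of suitably random boxes.

**Boxes.** A *list* in a finite set $X$ is a nonempty finite sequence of its elements. A *box* consists of one list in each of the sets $X_1,\dots,X_k$. A *corner* is a choice of one entry from each list, and the *top* is the corner consisting of the first entries. We regard corners as points of $X_1\times\dots\times X_k$, counted with multiplicity if entries repeat.

**Definition 3.** A random list $Y$ in $X$ is *$(\alpha,\beta)$-spreadable* if there is a random list $Z$ in $X$ such that for all disjoint $B,F\subseteq X$,
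$$P_{\rm first}\le\alpha+\beta P_{\rm one}.$$
Here $P_{\rm first}$ is the probability that the first entry of $Y$ is in $B$ and all others are in $F$. Similarly, $P_{\rm one}$ is the probability that some entry of $Z$ is in $B$ and all others are in $F$.

**Lemma 2.** *Let $Y_1,\dots,Y_k$ be independent random lists, where $Y_j$ is $(\alpha_j,\beta)$-spreadable. Assign an MDP $M(\mathbf y)$ to each possible value $\mathbf y$ of the box $(Y_1,\dots,Y_k)$. Assume that $M(\mathbf y)\to M(\mathbf y')$ whenever the top of $\mathbf y$ is a corner of $\mathbf y'$ other than its top. Then every proper hint on these MDPs takes at least $1/\delta$ values, where*
$$\delta=\sum_{j=1}^k\beta^{j-1}\alpha_j+\beta^k .$$

*Proof.* Let $Z_1,\dots,Z_k$ be lists as in Definition 3, with all $2k$ lists independent. Fix $U\subseteq X_1\times\dots\times X_k$. Let $E_j$ be the event that exactly one corner of $(Z_1,\dots,Z_j,Y_{j+1},\dots,Y_k)$ lies in $U$, and that this corner uses the first entries of $Y_{j+1},\dots,Y_k$.

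Fix $j\ge1$ and condition on $Z_1,\dots,Z_{j-1},Y_{j+1},\dots,Y_k$. For $z\in X_j$, complete these lists to a box by inserting the one-entry list $(z)$. Let $F$ be the set of $z$ for which no corner lies in $U$. Let $B$ be the set of $z$ for which exactly one corner lies in $U$ and this corner uses the first entries of $Y_{j+1},\dots,Y_k$.

The conditional probabilities of $E_{j-1}$ and $E_j$ are then $P_{\rm first}$ and $P_{\rm one}$, respectively. Hence $\mathbb P(E_{j-1})\le\alpha_j+\beta\,\mathbb P(E_j)$, and by induction $\mathbb P(E_0)\le\delta$.

Now let $f$ be proper, and let $U_v$ be the set of tops of boxes $\mathbf y$ with $f(M(\mathbf y))=v$. If $f(M(\mathbf y'))=v$, then the top of $\mathbf y'$ is in $U_v$, and by properness no other corner is. Thus the events $E_0$ belonging to the sets $U_v$ cover the probability space. As each has probability at most $\delta$, the claim follows. □

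**A Spreadable List.** Let $n\le2^L$ and $X=\{0,\dots,n-1\}\times[m]$, where $[m]=\{1,\dots,m\}$. For $(u,a)\in X$ we call $u$ the *position* and $a$ the *label*. The binary expansion of $u$ partitions $\{0,\dots,u-1\}$ into dyadic intervals $W_0(u),\dots,W_{L-1}(u)$. The interval $W_i(u)$ has length $2^i$ if digit $i$ of $u$ is 1, and is empty otherwise.

Define $Y$ as follows. Its first entry $(u,a)$ is uniform in $X$. Independently for each label $b\ne a$, draw $i$ uniformly from $\{0,\dots,L-1\}$. If $W_i(u)\neq\emptyset$, append $(w,b)$ with $w$ uniform in $W_i(u)$. All entries then have different labels, and the first has the strictly largest position.

**Lemma 3.** *Let $\gamma>0$, let $Q$ be a positive integer, and let $m\ge2Q(\gamma L+1)$. Then $Y$ is $(1/n+e^{-\gamma},\,2L/Q)$-spreadable.*

*Proof.* To define $Z$, draw $i$ uniformly from $\{0,\dots,L-1\}$, and then a uniform dyadic interval $W\subseteq\{0,\dots,n-1\}$ of length $2^i$. Let $Z$ consist of $Q$ independent uniform elements of $W\times[m]$. If there is no such interval, $Z$ is an arbitrary fixed list.

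Fix disjoint $B,F$. Let $q(W,b)$ be the fraction of $w\in W$ with $(w,b)\notin F$, where $q(\emptyset,b)=0$. Call $(u,a)\in X$ *good* if
$$\sum_{b\ne a}\sum_iq(W_i(u),b)\le\gamma L .$$
If the first entry $(u,a)$ of $Y$ is not good, then all other entries lie in $F$ with probability
$$\prod_{b\ne a}\Big(1-\frac1L\sum_iq(W_i(u),b)\Big)\le e^{-\gamma}.$$
So we are done if there is no good element. Otherwise let $u^*$ be the largest position of a good element, and let $B^-$ consist of the elements of $B$ with position below $u^*$. Then
$$P_{\rm first}\le e^{-\gamma}+\frac1n+\frac{|B^-|}{nm}.\tag{3}$$

For each nonempty $W=W_i(u^*)$, the fraction of $W\times[m]$ outside $F$ is at most $(\gamma L+1)/m\le1/(2Q)$. The list $Z$ uses this interval with probability at least $|W|/(Ln)$. Summing over these intervals,
$$P_{\rm one}\ge\sum_W\frac{|W|}{Ln}\cdot Q\,\frac{|B\cap(W\times[m])|}{|W|\,m}\Big(1-\frac1{2Q}\Big)^{Q-1}\ge\frac{Q}{2L}\cdot\frac{|B^-|}{nm}.$$
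Together with (3) this proves the lemma. □

**The MDPs.** By the choice of $C$ we may assume that $L$ is large. Set
$$k=L,\qquad\gamma=2L,\qquad Q=2L^4,$$
and let $m=O(L^6)$ be the least power of two with $m\ge2Q(\gamma L+1)$. Let $\lambda_1=L^2$ and $\lambda_2=\dots=\lambda_k=1$.

The transition graph consists of $k$ parts arranged in a ring. Part $j$ is a complete binary tree with $m$ leaves, one for each label, directed away from the root. From each leaf a separate path of $\lambda_j$ edges leads to the root of the next part. This takes $O(L^8)\le S$ states. Any remaining states are put on a detour that leaves one leaf by a spare action and returns to that leaf. All unused actions are self-loops. The resulting MDP is communicating.

Apart from the self-loops and the detour, every simple cycle is a *tour* that selects one path in each part. All tours have length
$$\Lambda=k\log_2m+\sum_j\lambda_j=L^2\Big(1+O\Big(\frac{\log L}L\Big)\Big).$$

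Let $Y_j$ be the list of Lemma 3 with $n_j=\lceil\lambda_j/(\Lambda\Delta)\rceil-2\le2^L$ positions. Given a box $\mathbf y$, define the rewards of $M(\mathbf y)$ as follows. If list $j$ contains $(u,a)$, each edge of path $a$ in part $j$ has mean reward
$$(u+2)\Lambda\Delta/\lambda_j .$$
For labels that do not occur in the list we use $u=-1$. By the choice of $n_j$ these means lie in $(0,1)$. All other edges have reward 0.

A tour through positions $u_1,\dots,u_k$ has average reward $\Delta\sum_j(u_j+2)$. Hence the tour given by the top of $\mathbf y$ is the unique optimal cycle, and $M(\mathbf y)\in\mathcal M(S,A,\Delta)$.

Suppose that the top of $\mathbf y$ is a corner of $\mathbf y'$ other than its top. Then the optimal tour of $M(\mathbf y)$ has the same rewards in $M(\mathbf y')$, where it is suboptimal. Taking for $\mathcal D$ the path edges not on this tour shows $M(\mathbf y)\to M(\mathbf y')$.

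**Counting Messages.** Lemma 2 applies with $\beta=L^{-3}$ and $\alpha_j=1/n_j+e^{-2L}$. We have
$$\frac1{n_1}=\Delta\Big(1+O\Big(\frac{\log L}L\Big)\Big),\qquad\frac1{n_j}=O(L^2\Delta)\quad(j\ge2),$$
while $e^{-2L}$ and $\beta^k$ are at most $\Delta^2$. Therefore
$$\delta\le\frac1{n_1}+O(\beta L^2\Delta)+O(\Delta^2)=\Delta\Big(1+O\Big(\frac{\log L}L\Big)\Big).$$
This gives the lower bound, and the upper bound is (2). □

## 4. The General Case

In small MDPs it can be cheaper to name a policy than a level. We now show that at no size is there a third option that saves more than a constant factor in length.

**Theorem 2.** *Let $S\ge1$, $A\ge2$, $0<\Delta\le1$, and $\mu=\min\{\log_2(1/\Delta),\,S\log_2A\}$. Then*
$$\frac\mu{70}-2\;\le\;\log_2K(S,A,\Delta)\;\le\;\mu .$$

The proof needs a list with only two labels, which we construct in Appendix C.

**Lemma 4.** *For each $k\ge1$ there is a $\big(\frac2{33}(\frac{11}{12})^k,\frac{32}{33}\big)$-spreadable list in $\{0,\dots,3^k-1\}\times\{0,1\}$ with exactly two entries. Their labels differ, and the first has the larger position.*

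*Proof of Theorem 2.* The upper bound is (2). Let $k=\lfloor\mu/3\rfloor$, which we may assume to be positive, and take $k$ independent copies of the list of Lemma 4. Since $k\le S\lfloor\log_2A\rfloor$, we can distribute them over the states so that state $s$ receives $k_s\le\lfloor\log_2A\rfloor$ lists. Every action leads to a state drawn from the distribution
$$\nu(s)=\frac{k_s}{2k}+\frac1{2S}.$$

If $k_s\ge1$, identify $2^{k_s}$ actions in $s$ with vectors of labels. Such an action selects one entry from each list of $s$. If these entries have positions $u_j$, its mean reward is $\frac{\Delta}{\nu(s)}\sum_j(u_j+1)$. As $\Delta\le8^{-k}$, this is positive and at most $2k3^k\Delta<1$. All other actions have reward 0.

All average rewards are multiples of $\Delta$, and the optimal policies are those that select the top. The assumption of Lemma 2 holds, with $\mathcal D$ consisting of the label actions that do not select the top. Thus
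$$\delta\le2(11/12)^k+(32/33)^k\le3(32/33)^k,$$
and $\log_2K\ge k\log_2(33/32)-\log_23\ge\mu/70-2$. □

For very small gaps, the second bound in (2) is exact. In particular, without an assumption on the gap, the name of the optimal policy cannot be compressed at all.

**Proposition 2.** *For fixed $S$ and $A$ and all sufficiently small $\Delta$, we have $K(S,A,\Delta)=A^S$.*

*Proof.* Consider the MDPs with uniform transitions, mean rewards in $G=\{i/(N+1):1\le i\le N\}$, and a unique optimal policy. Their gap is at least $1/(S(N+1))$. Suppose a proper hint $f$ on them has fewer than $A^S$ values.

For a policy $\pi$ and $u\in G^S$, let $V(\pi,u)$ be the set of hints of those MDPs in which $\pi$ is optimal and has reward vector $u$. Color $u$ by $(V(\pi,u))_\pi$. The number of colors is bounded independently of $N$. By the product Ramsey theorem [7], for $N$ large in terms of $S$ and $A$ there are $x_s<y_s$ in $G$ such that $\prod_s\{x_s,y_s\}$ is monochromatic.

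Let $M_\pi$ have reward $y_s$ for action $\pi(s)$ and $x_s$ for all other actions in $s$. A policy $\pi'\ne\pi$ is suboptimal in $M_\pi$, with a reward vector $u\in\prod_s\{x_s,y_s\}$. By properness,
$$f(M_\pi)\notin V(\pi',u)=V(\pi',y),$$
whereas $f(M_{\pi'})\in V(\pi',y)$. So the $A^S$ values $f(M_\pi)$ are distinct, a contradiction. □

## 5. Continuous Hints

A real number can encode anything, but natural quantities such as the diameter or a discounted value depend continuously on the MDP. We now determine which such quantities can replace a level. Let $\mathcal P$ be the convex set of MDPs with positive transition probabilities and mean rewards in $(0,1)$.

**Theorem 3.** *Let $A\ge3$, and let $f:\mathcal P\to\mathbb R$ be continuous and weakly sufficient. Then there is a continuous, strictly monotone $\varphi:(0,1)\to\mathbb R$ such that $f(M)=\varphi(\sigma(M))$ for all $M\in\mathcal P$, where*
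$$\rho^*(M)-\Delta_g(M)\le\sigma(M)\le\rho^*(M).$$
*Moreover, $\sigma(M)=\rho^*(M)$ whenever $M$ has several optimal policies.*

By Proposition 1, every hint of this form for which the left inequality is strict is sufficient. Apart from that endpoint, the theorem is therefore a characterization. Some assumption on the size is needed, as in a two-armed bandit the difference of the means is sufficient.

For example, if $S\ge2$, the optimal discounted value of the initial state is not a function of $\rho^*$ on MDPs in which all actions coincide. Hence it is not sufficient, however close the discount factor is to 1.

### 5.1. Proof of Theorem 3

A *record* $x$ consists of a policy $\pi$ together with the rewards and transition probabilities of the pairs $(s,\pi(s))$. It determines an average reward $\rho$ and a bias vector $h$, which we normalize to vanish in a fixed state. In an MDP containing $x$, each pair with $a\ne\pi(s)$ has the *advantage*
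$$r(s,a)+p(\cdot|s,a)^\top h-h(s)-\rho .$$
Let $\mathcal O_x$, $\mathcal T_x$, $\mathcal C_x$ be the sets of MDPs in $\mathcal P$ containing $x$ whose largest advantage is negative, zero, and positive, respectively. Since all states are recurrent under all policies, $\pi$ is uniquely optimal on $\mathcal O_x$, one of several optimal policies on $\mathcal T_x$, and suboptimal on $\mathcal C_x$.

**The Hint Is Constant on Ties.** Each advantage is an affine function of the parameters of its own pair. It takes both signs, as it is close to $r(s,a)-\rho$ when the action is nearly a self-loop. So there is an MDP $M^-$ with all advantages negative and an MDP $M^+$ with all advantages positive.

The set $\mathcal O_x$ is convex, and $\mathcal C_x$ is a union of convex sets containing $M^+$, so both are connected. Moving towards $M^-$ or $M^+$ shows that the nonempty set $\mathcal T_x$ lies in both closures.

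We have $M\to M'$ for all $M\in\mathcal O_x$ and $M'\in\mathcal C_x$. By Lemma 1, $f(\mathcal O_x)$ and $f(\mathcal C_x)$ are disjoint intervals. Consequently, $f$ has a constant value $\varphi(x)$ on $\mathcal T_x$. Let $e=1$ if $f(\mathcal C_x)$ is the upper interval, and $e=-1$ otherwise. Then
$$e\,(f-\varphi(x))\le0\ \text{ on }\mathcal O_x\cup\mathcal T_x,\qquad e\,(f-\varphi(x))\ge0\ \text{ on }\mathcal C_x.\tag{4}$$
A small change of the parameters of $x$ within $M^-$ and $M^+$ preserves the signs of the advantages and of $f(M^+)-f(M^-)$. Since the records of $\pi$ form a connected set, $e=e(\pi)$ depends only on $\pi$.

**The Constant Depends Only on $(\rho,h)$.** Given $\rho\in(0,1)$, a normalized vector $h$, and a small $\eta>0$, define the *lazy parameters* for $(\rho,h)$ in state $s$ by
$$p_s=(1-\eta)\delta_s+\eta\cdot\mathrm{uniform},\qquad r_s=\rho+h(s)-p_s^\top h=\rho+O(\eta).$$
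A policy with these parameters has average reward $\rho$ and bias $h$.

Let $x,x'$ be records with the same $(\rho,h)$. If their policies differ in every state, put both into one MDP and give all remaining pairs lazy parameters for $(\rho,h)$. This MDP lies in $\mathcal T_x\cap\mathcal T_{x'}$, so $\varphi(x)=\varphi(x')$. In general, as $A\ge3$, we can pass through a third policy that differs from both in every state.

Thus we may write $\varphi(\rho,h)$. This function is continuous, being the value of $f$ on the MDP in which all pairs have lazy parameters for $(\rho,h)$, with $\eta$ locally fixed.

**The Constant Depends Only on $\rho$.** Let $\rho<\rho'$, and let $h,h',\pi$ be arbitrary. Give the pairs of $\pi$ lazy parameters for $(\rho,h)$, and all other pairs lazy parameters for $(\rho',h')$. Relative to a policy that avoids $\pi$, the pairs of $\pi$ have advantage $\rho-\rho'+O(\eta)<0$. The remaining pairs, which exist as $A\ge3$, have advantage 0.

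The hint of this MDP is therefore $\varphi(\rho',h')$. Since $\pi$ is suboptimal, (4) gives
$$e(\pi)\big(\varphi(\rho',h')-\varphi(\rho,h)\big)\ge0 .$$
Letting $\rho'\downarrow\rho$ and exchanging $h$ and $h'$ shows that $\varphi$ does not depend on $h$. It also follows that $e(\pi)\varphi(\rho)$ is nondecreasing in $\rho$ for every $\pi$.

**Strict Monotonicity.** Suppose $\varphi=c$ on $[\rho_1,\rho_3]$, and let $\rho_1<\rho_2<\rho_3$. Among the policies that play the same action in all states, two have the same sign $e$. Let $a,a'$ be their actions. Let $M$ have uniform transitions, reward $\rho_2$ for $a$, and reward $\rho_1$ for all other actions. Applying (4) to both policies gives $f(M)=c$.

Now obtain $M'$ by raising the rewards $\rho_1$ to $\rho_3$. It has several optimal policies, so $f(M')=\varphi(\rho_3)=c$. As $M\to M'$, this contradicts Lemma 1.

Hence $\varphi$ is strictly monotone and all signs $e(\pi)$ agree. Replacing $f$ by $-f$ if necessary, let them be positive. By (4), $f(M)\le\varphi(\rho^*)$, with equality if there are several optimal policies. Also by (4), $f(M)\ge\varphi(\rho)$ for the average reward $\rho$ of every suboptimal policy. So $f(M)$ lies in the range of $\varphi$, and $\sigma(M)=\varphi^{-1}(f(M))$ has the claimed properties. □

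## 6. Conclusion

Table 1 summarizes our findings. Once an MDP has polylogarithmically many states in $1/\Delta$, a satisfaction level is asymptotically the shortest hint that yields constant regret. Among continuous real-valued hints it is the only one.

**Table 1.** What a learner must be told to have constant regret.

| Regime | Necessary | Attained by |
|---|---|---|
| $S\ge\lceil\log_2(1/\Delta)\rceil^9$, $\Delta\to0$ | $(1-o(1))/\Delta$ values | a level |
| $S,A$ fixed, $\Delta$ small | exactly $A^S$ values | an optimal policy |
| all $S,A,\Delta$ | $\Omega(\min\{\log(1/\Delta),S\log A\})-2$ bits | the shorter of the two |
| one continuous number, $A\ge3$ | a rescaled level | $\rho^*$ |

We have not optimized the exponent in Theorem 1 or the constant in Theorem 2. For fixed $A$, (2) shows that the exponent cannot be below 1, and it would be interesting to know the exact transition between the first two rows of the table. Theorem 3 leaves open the case of two actions with $S\ge2$, as well as which hints that touch the lower endpoint are sufficient.

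## Appendix A: Proof of Proposition 1

The algorithm cycles through all policies. In episode $j$ it plays the next policy until, for some $n$, the first $n$ rewards of the episode sum to less than $n\sigma-j-n^{2/3}$. Below, $c,C>0$ denote constants depending on $M$ and $\sigma$.

Let $g$ and $h$ be the gain and bias vectors of the current policy. Within the episode,
$$\sum_t\big(r_t-g(s_t)+h(s_{t+1})-h(s_t)\big)\tag{5}$$
is a martingale with bounded increments. For an optimal policy, $g\equiv\rho^*\ge\sigma$. By Azuma's inequality, for $j\ge C$ its episode ends with probability at most
$$\sum_{n\ge1}\exp\big(-c(j-C+n^{2/3})^2/n\big),$$
which tends to 0 as $j\to\infty$. Hence episode $j$ is reached with probability at most $Ce^{-cj}$.

Condition on reaching episode $j$. By optional stopping in (5), its expected regret up to any horizon is at most $C$ plus the expected number of its steps in states with $g(s)<\rho^*$. Such a state is either transient or belongs to a recurrent class with average reward at most $\sigma-\eta$, for a fixed $\eta>0$. The number $\tau$ of transient steps has expectation at most $C$.

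If such a recurrent class is entered, the episode lasts beyond $n$ further steps only if these steps collect at least $n\sigma-\tau-j-(\tau+n)^{2/3}$. For $n\ge C(\tau+j)$ this exceeds $n(\sigma-\eta/2)$, so by Azuma's inequality it happens with probability at most $e^{-cn}$. The expected regret of the episode is thus at most $Cj$. As $\sum_jje^{-cj}<\infty$, the claim follows. □

## Appendix B: Proof of Lemma 1

Suppose an algorithm has expected regret $o(\log T)$ on both MDPs. Let $N$ be the number of its first $T$ steps that use $\mathcal D$. Applying (1) to $M$ with the raised rewards gives
$$\eta\,\mathbb E_M[N]\le\mathbb E_M[R^T]+O(1)=o(\log T).$$
By the chain rule, the laws $P,P'$ of the first $T$ steps in $M,M'$ satisfy $\mathrm{KL}(P,P')=o(\log T)$.

Let $\Gamma'$ be the function $\Gamma$ of $M'$, let $G>0$ be an upper bound on it, and set
$$V=\frac1{GT}\sum_{t\le T}\Gamma'(s_t,a_t)\in[0,1].$$
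By (1), $\mathbb E_{M'}[V]=o(\log T)/T$. On the other hand, the MDPs agree outside $\mathcal D$, so that
$$GT\,\mathbb E_M[V]\ge T\rho^*(M')-\mathbb E_M\sum_{t\le T}r_t-O(1+\mathbb E_M[N])\ge T\big(\rho^*(M')-\rho^*(M)\big)-o(T).$$
Thus $\mathbb E_M[V]$ is eventually bounded away from 0.

By Lemma 1 of [6], for any $V\in[0,1]$ the divergence $\mathrm{KL}(P,P')$ is at least that between Bernoulli distributions with means $\mathbb E_M[V]$ and $\mathbb E_{M'}[V]$. Hence
$$\mathrm{KL}(P,P')\ge\mathbb E_M[V]\log\frac1{\mathbb E_{M'}[V]}-\log2=\Omega(\log T),$$
a contradiction. □

## Appendix C: Proof of Lemma 4

Let $n=3^k$. Draw $i$ uniformly from $\{1,\dots,k\}$, a uniform triadic interval $W\subseteq\{0,\dots,n-1\}$ of length $3^i$, and a uniform pair of its three thirds. Let $y$ have a uniform position in the higher third and a uniform label. Let $x$ have a uniform position in the lower third and the opposite label. Set $Y=(y,x)$, and let $Z$ be $(y)$ or $(y,x)$ with probability $1/2$ each. For disjoint $B,F$,
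$$P_{\rm one}=P_{\rm first}+\frac J2,\qquad J:=\mathbb P(y\in B,\,x\notin F)+\mathbb P(x\in B,\,y\in F).\tag{6}$$

Let $B_a$ and $F_a$ be the sets of positions of the elements of $B$ and $F$ with label $a$. Fix $a$ and $W$. Let $b_1,b_2,b_3$ be the densities of $B_a$ in the thirds of $W$, from lowest to highest, and let $\phi$ be the density of $F_{1-a}$ in the middle third. Given $W$, the outcomes in which the entry with label $1-a$ lies in the middle third contribute
$$\tfrac16\big(b_3(1-\phi)+b_1\phi\big)\ge\tfrac16\min\{b_1,b_2,b_3\}$$
to $J$. Let $m_a(W)$ be the smallest number of points of $B_a$ in a third of $W$. Since $W$ is chosen with probability $|W|/(kn)$,
$$J\ge\frac1{2kn}\sum_a\sum_Wm_a(W).\tag{7}$$

The entropy in bits of a distribution $(p_1,p_2,p_3)$ is at most $\log_2(5/2)+\min_ip_i$, which is its cross entropy with a suitable permutation of $(2/5,2/5,1/5)$. If $B_a\ne\emptyset$, the chain rule for the ternary digits of a uniform element of $B_a$ therefore gives
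$$|B_a|\log_2|B_a|\le k|B_a|\log_2(5/2)+\sum_Wm_a(W).$$
Since $\log_2(11/10)>1/8$, this implies
$$\sum_Wm_a(W)\ge\frac k8\Big(|B_a|-(11/4)^k\Big)$$
when $|B_a|\ge(11/4)^k$, and otherwise the inequality is trivial.

Finally, $y$ takes each value with probability at most $1/n$, so $P_{\rm first}\le|B|/n$. By (7),
$$J\ge\frac{P_{\rm first}}{16}-\frac18\Big(\frac{11}{12}\Big)^k .$$
Substituting into (6) yields $P_{\rm first}\le\frac2{33}(\frac{11}{12})^k+\frac{32}{33}P_{\rm one}$. □
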